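# Optimal Convergence of Testing Error for Stochastic Gradient Methods under Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification with a positive definite kernel when the label probabilities are bounded away from $1/2$ and are otherwise arbitrary. The kernel has to represent only the decision boundary. In this setting convex losses can be inconsistent, and reaching the Bayes risk is intractable for general input distributions. We show that an isoperimetric inequality on each class removes this obstacle. After a simple initialization, one pass of stochastic gradient descent on a sigmoid loss has excess testing error $n^{-\alpha/(\alpha+2)}$ up to logarithms, where $\alpha$ describes the mass near the boundary. This rate does not depend on the dimension and is minimax optimal, even for noiseless labels. When the classes are separated and small balls have enough mass, the testing error converges exponentially fast.

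## 1. Introduction

Stochastic gradient descent (SGD) minimizes a surrogate *loss*, whereas a classifier is judged by its *error*. Pillaud-Vivien, Rudi and Bach (2018) showed that the two can behave very differently: for kernel least-squares, the testing error of SGD can converge exponentially fast. Their result has two hypotheses. The first is the hard margin (or Massart) condition, under which label probabilities stay away from $1/2$. The second is that a population ridge solution has the correct sign everywhere, with a margin.

The second hypothesis is restrictive. It excludes classes that touch, and it depends on how the noise varies from point to point. Extensions to other convex losses and to random features have a requirement of the same kind (Nitanda and Suzuki, 2019; Yashima et al., 2021; Cabannes and Vigogna, 2023). One would rather assume only that the Bayes classifier is the sign of a function in the reproducing kernel Hilbert space (RKHS). There are two known obstacles.

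First, convex surrogates can then be inconsistent (Long and Servedio, 2010; Awasthi et al., 2015).

Second, the problem becomes that of learning a halfspace under Massart noise in feature space. Efficient distribution-free algorithms guarantee only an error close to the *largest* flip probability, which may be far above the Bayes risk (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). Reaching the Bayes risk has superpolynomial statistical query complexity (Chen et al., 2020; Diakonikolas and Kane, 2022). Efficient algorithms do reach it when the *features* are log-concave or have well-spread two-dimensional marginals (Awasthi et al., 2016; Diakonikolas et al., 2020; Zhang et al., 2020). Nonlinear feature maps do not in general preserve these properties.

In this paper we put the assumption on the inputs: each class should be well connected, in the sense of a Poincaré inequality. This property passes through any Lipschitz feature map. Under the hard margin condition, SGD on a bounded loss pushes its decision boundary out of the interior of the classes. A classifier with almost no boundary inside a connected class is almost constant on it.

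Section 2 gives the set-up and the inequality that expresses this argument, and Section 3 gives examples. Section 4 contains a deviation inequality for SGD, which Section 5 turns into rates for the testing error. Proofs are in the appendix.

**Main contributions of the paper.** (a) Theorem 2 gives the rate $n^{-\alpha/(\alpha+2)}$, up to logarithms, for any bounded Lipschitz kernel and any Massart noise. For two connected classes with roughly balanced labels, all constants are polynomial in the parameters of the problem. Theorem 3 shows that the exponent is optimal. (b) Theorem 4 gives exponential convergence for separated classes, with no condition on a ridge solution or on the regularity of the noise. Both results rest on Theorem 1, a deviation inequality for a non-convex recursion.

## 2. Problem Set-up

### 2.1 Generic assumptions

Let $\mathcal X$ be a separable metric space and $\rho$ a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. Write $g_*(x)=\mathbb E(y|x)$ and $y_*=\operatorname{sign}g_*$, with $\operatorname{sign}0=1$. Let $\mathcal H$ be a separable RKHS with kernel $K$ and norm $\|\cdot\|$.

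**(A1)** $|g_*(x)|\ge\delta$ almost surely, for some $\delta\in(0,1]$.

**(A2)** $K(x,x)\le1$ and $\|K_x-K_{x'}\|\le\operatorname{dist}(x,x')$ for all $x,x'$.

**(A3)** The observations $(x_t,y_t)$ are independent with law $\rho$.

The constants in (A2) are normalizations. After rescaling, (A2) holds for the Gaussian kernel, and for linear and polynomial kernels on bounded sets. It excludes the Abel kernel with the Euclidean metric. It implies that every $g\in\mathcal H$ is bounded by $\|g\|$ and is $\|g\|$-Lipschitz.

### 2.2 Geometry of the classes

**(A4)** There are $f\in\mathcal H$ with $\|f\|=1$, $\mu\in(0,1]$ and $\alpha\in[1,\infty]$ such that $y_*f>0$ almost surely and
$$\rho_{\mathcal X}(|f|<r)\le(r/\mu)^\alpha\qquad(0<r<\mu).$$

The case $\alpha=1$ is that of a bounded density across a regular boundary, and it is implied by every larger $\alpha$. The case $\alpha=\infty$ means that $|f|\ge\mu$ almost surely, so the classes are separated.

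For a Lipschitz function $u$, let $|\nabla u|(x)=\limsup_{x'\to x}|u(x')-u(x)|/\operatorname{dist}(x,x')$, with value $0$ at isolated points.

**(A5)** Up to a null set, $\mathcal X$ is partitioned into finitely many *cells* $S_j$ of positive mass, on each of which $y_*$ is constant. For some $P\ge1$, every $j$ and every bounded Lipschitz $u$,
$$\min_{c\in\mathbb R}\mathbb E\big[|u-c|\mathbf 1_{S_j}\big]\le P\,\mathbb E\big[|f|\,|\nabla u|\,\mathbf 1_{S_j}\big].$$

This is Cheeger's isoperimetric inequality, with a weight that discounts cuts close to the Bayes boundary. Neither (A4) nor (A5) involves $|g_*|$, which may be any measurable function with values in $[\delta,1]$.

### 2.3 From testing losses to testing error

Let $\mathcal R(u)=\rho(\operatorname{sign}u(x)\ne y)$ and $\mathcal R^*=\mathcal R(g_*)$. Fix an offset $b$ with $|b|\le\delta/2$, which will serve to center the labels. Set
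$$\tilde y=\frac{y-b}2,\qquad \eta=\frac{g_*-b}2,\qquad\theta=\frac\delta4 .$$
Then $|\tilde y|\le1$ and $y_*\eta\ge|g_*|/4\ge\theta$. For $u:\mathcal X\to[-1,1]$, define
$$\mathcal E(u)=\mathbb E|\eta|-\mathbb E[\tilde y\,u(x)]=\mathbb E\big[|\eta|(1-y_*u)\big].$$
This functional is affine, $1$-Lipschitz in $L_1(\rho_{\mathcal X})$, and takes values in $[0,2]$. Since $\mathcal R(u)-\mathcal R^*=\mathbb E[|g_*|\mathbf 1_{\operatorname{sign}u\ne y_*}]$,
$$\mathcal R(u)-\mathcal R^*\le4\,\mathcal E(u).\tag{1}$$

Let $\sigma=\tanh$. Our excess loss is $F(g)=\mathcal E(\sigma\circ g)$. We also use
$$m(g)=\mathbb E\,\sigma'(g(x)),\qquad w(g)=\mathbb E\big[|f(x)|\,\sigma'(g(x))\big],\qquad F_1=2\min_j\mathbb E\big[|\eta|\mathbf 1_{S_j}\big].$$
Here $m(g)$ measures the mass on which $g$ is undecided, and $w(g)$ weights that mass by $|f|$. The number $F_1$ is the smallest cost of mislabeling a whole cell.

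**Lemma 1 (Landscape of the sigmoid loss).** *Under (A1), (A2), (A4) and (A5), every $g\in\mathcal H$ satisfies*
$$\langle-\nabla F(g),f\rangle\ge\theta\,w(g).\tag{2}$$
*Moreover, with $D(g)=m(g)+2P\|g\|\,w(g)$,*
$$F(g)\le D(g)\qquad\text{or}\qquad F(g)\ge F_1-D(g).\tag{3}$$

By (2), $f$ is a descent direction at every point, whatever the noise. By (3), descent can become slow only near the Bayes classifier, or at a loss that is nearly $F_1$ or higher.

## 3. Concrete Examples and Related Work

We start with a setting in fixed dimension.

**Example 1 (Lipschitz domains).** Let the cells be bounded connected Lipschitz domains of $\mathbb R^d$, carrying a density bounded above and below. Suppose that $y_*f\ge c\operatorname{dist}(\cdot,\partial S_j)$ on each $S_j$. Then (A4) holds with $\alpha=1$. Assumption (A5) follows from the inequality of Boas and Straube (1988) for such domains:
$$\min_c\|u-c\|_{L_1(S)}\le C_S\big\|\operatorname{dist}(\cdot,\partial S)\,|\nabla u|\big\|_{L_1(S)}.$$
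If the two classes have disjoint closures and $\mathcal H$ is uniformly dense in the continuous functions, a suitable $f$ always exists, with $\alpha=\infty$. This applies to the Gaussian kernel.

The next two settings have polynomial constants in high dimension.

**Proposition 1 (Log-concave cells).** *Let $S\subset\mathbb R^d$ be a convex cell of diameter $D_0$. Suppose that on $S$ the density is log-concave and $|f|$ is concave. Then the inequality in (A5) holds on $S$ with constant $(d+2)D_0/\mathbb E(|f|\mid S)$.*

This covers halfspaces, homogeneous or not, under compactly supported log-concave distributions.

**Proposition 2 (Curved boundaries).** *Let $\alpha\in[1,\infty)$ and $C_0\ge1$. Let $(\mathcal Z,\nu)$ be a metric probability space on which $\min_c\int|u-c|\,d\nu\le C_0\int|\nabla u|\,d\nu$ for bounded Lipschitz $u$. Let $\mathcal X=\mathcal Z\times[-1,1]$ with the Euclidean product metric, and let $\varphi:\mathcal Z\to[-\frac12,\frac12]$ be $C_0$-Lipschitz. Assume that:*

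- *$y_*(z,s)=\operatorname{sign}(s-\varphi(z))$;*
- *the density of $\rho_{\mathcal X}$ with respect to $\nu\otimes ds$ is within a factor $C_0$ of $|s-\varphi(z)|^{\alpha-1}$;*
- *some $f$ of unit norm satisfies $y_*f\ge|s-\varphi(z)|/C_0$.*

*Then (A4) and (A5) hold with two cells. For fixed $\alpha$, both $P$ and $1/\mu$ are polynomial in $C_0$.*

For instance, $\mathcal Z$ may be a cube and $\varphi$ a polynomial of fixed degree with polynomially bounded coefficients. The polynomial kernel is rotation invariant, so the direction of $s$ need not be known.

Least-squares can fail under these assumptions, as the following variant of an example of Awasthi et al. (2015) shows.

**Example 2 (No ridge solution has the correct sign).** Let $x$ be uniform on the part of the unit disc where $|x^{(1)}|\ge\mu$. Take the linear kernel and $f(x)=x^{(1)}$. Let $|g_*|=1$ where $x^{(1)}x^{(2)}>0$, and $|g_*|=\delta<1$ elsewhere. The covariance $\Sigma$ is diagonal, with $\Sigma_{11}\ge\Sigma_{22}$. For every regularization parameter, the ratio of the second ridge coefficient to the first is therefore at least
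$$\mathbb E[yx^{(2)}]/\mathbb E[yx^{(1)}]\ge(1-\delta)\,\mathbb E|x^{(2)}|/2 .$$
For small $\mu$, all ridge solutions misclassify a fixed set of positive mass. Theorem 4 below nevertheless gives exponential convergence.

Several of our ingredients have precedents. Ghosh et al. (2015) showed that global minimizers of sigmoid losses tolerate label noise. The closest work is that of Diakonikolas et al. (2020), who proved that stationary points of such a loss learn homogeneous halfspaces under well-spread marginals. Their proof projects onto a plane, and Lemma 1 replaces that step by isoperimetry. General halfspaces under Gaussian marginals are treated by Diakonikolas et al. (2022, 2026).

Our control of the norm of the iterates follows the perceptron argument of Novikoff (1962), which Frei et al. (2021) used for SGD with label noise. Expansion of the classes is a familiar assumption in semi-supervised learning (Balcan et al., 2004; Wei et al., 2021). We do not know of an earlier use of it to reach the Bayes risk efficiently under Massart noise.

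## 4. Stochastic Gradient Descent

We consider SGD on $F$, without regularization, and we average the *predictions*:
$$g_t=g_{t-1}+\gamma_t\,\tilde y_t\,\sigma'_t\,K_{x_t},\qquad\sigma'_t=\sigma'(g_{t-1}(x_t)),\qquad \bar u_n=\frac{\sum_{t=1}^n\gamma_t\,\sigma\circ g_{t-1}}{\sum_{t=1}^n\gamma_t}.\tag{4}$$
Training takes $O(n^2)$ kernel evaluations, and a prediction takes $O(n)$.

### 4.1 SGD with general step-sizes

We use the following hypotheses.

**(H1)** The pair $(b,g_0)$ is fixed, $\|g_0\|\le M_0$, and $F(g_0)\le F_1-4\Delta$ for some $\Delta\in(0,\theta]$.

**(H2)** Each $\gamma_t$ depends only on earlier observations. For constants $\gamma\le\Delta/2$ and $T\ge1$, we have $0\le\gamma_t\le\gamma$ and $\sum_{t\le n}\gamma_t\le T$.

Choose $\tau\in(0,1]$ such that $\rho_{\mathcal X}(|f|<\tau)\le\min\{\Delta/2,\,1/(T\tau^2)\}$, and set
$$\ell=\log(4T),\qquad M=M_0+\frac{13\,\ell}{\theta\tau},\qquad w_0=\frac{\Delta}{6PM}.\tag{5}$$

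**(H3)** For all $t$, $\;5\gamma_t\,m(g_{t-1})^2\le\theta^2\max\{w(g_{t-1}),w_0\}^2$.

**Theorem 1 (Deviation inequality).** *Assume (A1)–(A5) and (H1)–(H3). With probability at least $1-(n+2)e^{-\Delta/(4\gamma)}$,*
$$\max_{t\le n}\|g_t\|\le M,\qquad\sum_{t=1}^n\gamma_t\,w(g_{t-1})\le\frac{4M}\theta,\qquad\sum_{t=1}^n\gamma_t\sigma'_t\le M^2,\tag{6}$$
*and*
$$\sum_{t=1}^n\gamma_t\,F(g_{t-1})\le\frac{18PM^2}{\theta\Delta}.\tag{7}$$

Two comments are in order.

- The proof (Appendix C) has two parts. A perceptron argument based on (2) gives (6). Then (3) produces a downward drift just below the level $F_1$, which keeps the iterates away from all wrong labelings of the cells.
- Hypothesis (H3) is used only to obtain this drift. We do not ask that the loss decrease once it is small, which would force shorter steps and a slower rate.

### 4.2 Initialization

Hypothesis (H1) asks only for a start that is better than mislabeling a whole cell. We obtain one from a separate sample of size $n$.

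**Proposition 3.** *Assume (A1)–(A5).*

*(a) Suppose that the cells are the two classes and that $|\mathbb Ey|\le\delta/4$. Let $b$ be the empirical mean of the labels, projected on $[-\delta/2,\delta/2]$, and let $g_0=\frac1n\sum_i\tilde y_iK_{x_i}$. With probability at least $1-4\exp(-n\theta^4\mu^4/30000)$, (H1) holds with $M_0=1$ and $\Delta=\theta^2\mu^2/32$.*

*(b) Suppose instead that $\mathcal H$ is dense in $L_2(\rho_{\mathcal X})$, with any number of cells and any $\mathbb Ey$. Let $h_n$ be the last iterate of $\lambda$-regularized least-squares SGD, started at $0$, with step-size $T'/n$. For suitable constants $A,\lambda,T',c>0$ and all large $n$, the pair $b=0$, $g_0=Ah_n$ satisfies (H1) with probability at least $1-2e^{-cn}$. Here $M_0=A/\lambda$ and $\Delta=\min\{\theta,F_1/8\}$.*

The constants in (a) are polynomial. Those in (b) depend on $\rho$ and $K$, but not on $n$. Part (b) uses the recursion of Pillaud-Vivien et al. (2018), and needs from it only a constant accuracy in $L_2$.

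## 5. Optimal and Exponential Rates for Classification Error

In the upper bounds below, $C$ and $1/c$ denote quantities bounded by a fixed polynomial in $P$, $M_0$, $1/\delta$, $1/\mu$ and $1/\Delta$. They do not otherwise depend on $\mathcal X$, $K$ or $\rho$. For a confidence level $q\in(0,1)$, let $L=\log((3n+2)/q)$. In (5) we take
$$\tau=\mu\,(\mu^2T)^{-1/(\alpha+2)},\tag{8}$$
so that $\tau=\mu$ when $\alpha=\infty$.

### 5.1 Classes that may touch

Hypothesis (H3) suggests shorter steps when much of the mass is undecided. Set $\gamma=\min\{\theta^2/80,\Delta/(4L)\}$ and $B=\lceil L/w_0\rceil$, and alternate the following two operations.

1. At the current iterate $g$, use the next $B$ observations to compute $\hat m=w_0+\frac1B\sum_i\sigma'(g(x_i))$. These observations have step-size zero.
2. Run (4) with step-size $\gamma\,(w_0/\hat m)^2$, until the sum of the $\gamma_t\sigma'_t$ since operation 1 reaches $1/4$.

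Stop when the step-sizes add up to $T$, shortening the last one if needed, or when the data run out.

**Theorem 2 (Dimension-free rate).** *Assume (A1)–(A5) and (H1). For $T=cn/L^4$ with a suitable $c$, the rule above gives, with probability at least $1-q$,*
$$\mathcal R(\bar u_n)-\mathcal R^*\le C\,L^6\,n^{-\alpha/(\alpha+2)}.$$
*A suitable constant step-size gives $CL^3/n$ when $\alpha=\infty$, and $CL^3n^{-1/4}$ for every $\alpha\ge1$.*

**Theorem 3 (Lower bound).** *There are a space $\mathcal X$ and a kernel satisfying (A2) with the following property. For each $\alpha\in[1,\infty)$, there are $\mu,P,c_\alpha>0$ such that, for all $\delta\in(0,1]$, all $n$ and every learning rule $\hat u_n$,*
$$\sup_\rho\ \mathbb E\big[\mathcal R(\hat u_n)-\mathcal R^*\big]\ge c_\alpha\,\delta\,n^{-\alpha/(\alpha+2)}.$$
*The supremum is over distributions satisfying (A1), (A4), (A5) and the conditions of Proposition 3(a).*

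We draw the following consequences.

- With Proposition 3(a), excess error $\varepsilon$ is reached in time polynomial in $P$, $1/\delta$, $1/\mu$ and $1/\varepsilon$. The benchmark is the Bayes risk itself.
- Theorem 3 includes $\delta=1$. Under (A5), arbitrary bounded noise therefore costs nothing in the exponent, and neither does the restriction to one pass of SGD.
- In Example 1, the rate is $n^{-1/3}$ up to logarithms in every dimension. The optimality is that of a dimension-free bound: for a very smooth boundary in fixed dimension, other estimators are faster (Mammen and Tsybakov, 1999).
- The step-sizes are tuned using bounds on the parameters of the assumptions.

### 5.2 Separated classes with constant step-size

To classify every point correctly, we need a lower bound on the mass of balls. It holds in Examples 1 and 2.

**(A6)** There are $\kappa,d>0$ such that every ball of radius $r\le1$ centered in the support of $\rho_{\mathcal X}$ has mass at least $\kappa r^d$.

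**Theorem 4 (Exponential convergence).** *Assume (A1)–(A6) with $\alpha=\infty$, and (H1). Fix $T\ge1$ such that*
$$T>\frac{36\cdot2^d\,P\,M^{d+2}}{\kappa\,\theta^2\Delta},$$
*which is possible because $M=O(\log T)$. Take $\gamma_t=T/n$. If $T/n\le\min\{\theta^2\mu^2/5,\Delta/2\}$, then*
$$\mathcal R(\bar u_n)=\mathcal R^*\quad\text{with probability at least }1-(n+2)\exp\Big(-\frac{\Delta n}{4T}\Big).$$

Both initializations fail with exponentially small probability, so the expected excess error of the whole procedure is exponentially small in $n$. This applies to the Gaussian kernel on separated Lipschitz domains as in Example 1, under any Massart noise. Unlike the constants of Theorem 2, the constant in the exponential depends on $d$.

## 6. Conclusion

We have shown that, under the hard margin condition, connectedness of the classes can replace all regularity of the noise. SGD on a bounded loss then reaches the Bayes risk at the optimal dimension-free rate, and exponentially fast for separated classes.

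Several questions remain open: (a) whether a constant step-size attains the optimal exponent when $\alpha<\infty$; (b) which problems with many cells admit an initialization with polynomial constants; (c) whether the analysis extends to noise that approaches $1/2$; and (d) whether it extends to neural networks, since the proof of (3) uses only a Lipschitz bound on the predictor.

## Organization of the Appendix

Appendix A recalls standard inequalities. Appendix B proves Lemma 1, Appendix C proves Theorem 1, and Appendix D proves Proposition 3. Appendix E derives Theorems 2 and 4. Appendix F treats the examples, and Appendix G the lower bound.

## A. Probabilistic and elementary lemmas

*Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

*Pinelis's inequality* (Pinelis, 1994, Theorem 3.5). If martingale differences in a Hilbert space satisfy $\|\zeta_t\|\le a$, then
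$$\mathbb P\Big(\Big\|\sum_{t\le n}\zeta_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2na^2}\Big).$$

We use $e^x\le1+x+x^2$ for $|x|\le1$. For $x\in[0,1]$ we use $e^x\le1+2x$ and $e^{-x}\le1-x/2$.

Since $\sigma'=1-\sigma^2$, we have $1-|\sigma|\le\sigma'\le1$, $\sigma'(a)\le4e^{-2|a|}$ and $|\sigma''|\le2\sigma'$. The last inequality gives $\sigma'(a+h)\le e^{2|h|}\sigma'(a)$. Hence, for $|h|\le1/4$,
$$\sigma'(a+h)\le2\sigma'(a),\qquad|\sigma(a+h)-\sigma(a)-\sigma'(a)h|\le2\sigma'(a)h^2.\tag{9}$$

## B. From isoperimetry to the loss: proof of Lemma 1

We have $-\nabla F(g)=\mathbb E[\eta(x)\sigma'(g(x))K_x]$ and $\eta f\ge\theta|f|$ almost surely. This gives (2).

Apply (A5) to $u=\sigma\circ g$, for which $|\nabla u|\le\|g\|\,\sigma'\circ g$. There are constants $c_j$ such that
$$\sum_j\mathbb E\big[|u-c_j|\mathbf 1_{S_j}\big]\le P\|g\|\,w(g).$$
Let $\chi=\operatorname{sign}c_j$ on $S_j$. At a point of $S_j$ where $\chi u\ge0$, we have $|u-\chi|=1-|u|$. At a point where $\chi u<0$, we have $|u|\le|u-c_j|$, and so
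$$|u-\chi|=1+|u|\le1-|u|+2|u-c_j|.$$
As $1-|u|\le\sigma'\circ g$, it follows that $\mathbb E|u-\chi|\le D(g)$. Thus $|F(g)-\mathcal E(\chi)|\le D(g)$.

Finally, $\mathcal E(\chi)=2\,\mathbb E[|\eta|\mathbf 1_{\chi\ne y_*}]$. This is zero if $\chi$ labels every cell correctly, and at least $F_1$ otherwise. This proves (3). ∎

## C. Proof of Theorem 1

Write $m_t=m(g_{t-1})$ and $w_t=w(g_{t-1})$ for $t\ge1$, and let $\mathbb E_t$ be the expectation given the first $t-1$ observations. Define
$$W_t=\sum_{i\le t}\gamma_iw_i,\qquad Q_t=\sum_{i\le t}\gamma_im_i,\qquad U_t=\sum_{i\le t}\gamma_i\sigma'_i .$$
Splitting according to whether $|f|\ge\tau$ gives
$$m(g)\le\frac{w(g)}\tau+\rho_{\mathcal X}(|f|<\tau),\qquad\text{hence}\qquad Q_t\le\frac{W_t}\tau+\frac1{\tau^2}.\tag{10}$$

**Step 1: two martingale bounds.** Let $Y_t=\langle g_t-g_{t-1},f\rangle=\gamma_t\tilde y_t\sigma'_tf(x_t)$. Then $|Y_t|\le\gamma$, $\mathbb E_tY_t\ge\theta\gamma_tw_t$ and $\mathbb E_tY_t^2\le\gamma\gamma_tw_t$. With $\beta=\theta/(2\gamma)$, this gives
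$$\mathbb E_te^{-\beta Y_t}\le e^{-\beta\theta\gamma_tw_t/2}.$$
We also have $\mathbb E_te^{\gamma_t\sigma'_t/\gamma}\le e^{2\gamma_tm_t/\gamma}$. By Ville's inequality, outside an event of probability $e^{-\theta/(2\gamma)}+e^{-1/\gamma}\le2e^{-\Delta/(4\gamma)}$, for all $t\le n$,
$$\frac\theta2W_t\le\|g_t\|+M_0+1,\qquad U_t\le2Q_t+1.\tag{11}$$

**Step 2: the norm of the iterates.** For $|a|\ge\ell$, we have $|a|\sigma'(a)\le2e^{-\ell}=1/(2T)$. Therefore
$$\|g_t\|^2-\|g_{t-1}\|^2\le2\gamma_t\sigma'_t\,|g_{t-1}(x_t)|+\gamma_t^2\sigma'_t\le3\ell\,\gamma_t\sigma'_t+\gamma_t/T .$$
Summing gives $\|g_t\|^2\le M_0^2+3\ell U_t+1$.

Let $\Lambda=\ell/(\theta\tau)>1$. Since $\theta\le1/4$, we have $9\ell/\tau^2+1\le\Lambda^2$. On the event (11), inequality (10) then gives
$$\|g_t\|^2-M_0^2\le12\Lambda\,(\|g_t\|+M_0)+12\Lambda+\Lambda^2 .$$
If $\|g_t\|\ge M_0+13\Lambda$, the left side is at least $12\Lambda(\|g_t\|+M_0)+13\Lambda^2$, which is a contradiction. Hence $\|g_t\|\le M$.

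Returning to (10) and (11), we get $W_n\le4M/\theta$. Since $1/(\theta\tau)\le M/13$, we also get $Q_n\le M^2/3$ and $U_n\le M^2$. This proves (6).

**Step 3: a drift below the level $F_1$.** Consider the region
$$\mathcal B=\{g:\ \|g\|\le M,\ \ F_1-3\Delta\le F(g)\le F_1-\Delta\}.$$
By (H1), $F_1\ge4\Delta$. So for $g\in\mathcal B$, either alternative in (3) implies $D(g)\ge\Delta$. By (10), $D(g)\le\Delta/2+3PMw(g)$. Thus $w(g)\ge w_0$ on $\mathcal B$.

Let $G_t=\tilde y_t\sigma'_tK_{x_t}$ and $V_t=\mathbb E_tG_t=-\nabla F(g_{t-1})$. If $g_{t-1}\in\mathcal B$, then (H3) and (2) give
$$5\gamma_tm_t^2\le\theta^2w_t^2\le\|V_t\|^2.\tag{12}$$
Since $\|G_t\|\le\sigma'_t\le1$, inequality (9) gives
$$F(g_t)-F(g_{t-1})\le X_t:=-\gamma_t\langle V_t,G_t\rangle+2\gamma_t^2\sigma'_tm_t .$$
This variable satisfies $|X_t|\le2\gamma$ and
$$\mathbb E_tX_t=-\gamma_t\|V_t\|^2+2\gamma_t^2m_t^2,\qquad\mathbb E_tX_t^2\le2\gamma_t^2\|V_t\|^2+8\gamma_t^4m_t^2 .$$
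Take $\beta'=1/(4\gamma)$. When $g_{t-1}\in\mathcal B$, (12) yields
$$\mathbb E_te^{\beta'X_t}\le1+\frac{\beta'\gamma_t}2\big(5\gamma_tm_t^2-\|V_t\|^2\big)\le1 .$$
We apply Ville's inequality from each starting time $r$. Outside an event of probability $ne^{-\Delta/(4\gamma)}$,
$$\sum_{i=r+1}^tX_i\,\mathbf 1_{g_{i-1}\in\mathcal B}<\Delta\qquad\text{for all }1\le r<t\le n.\tag{13}$$

**Step 4: conclusion.** Assume (11) and (13). Suppose that $F(g_t)>F_1-\Delta$ for a first time $t\le n$. Let $r-1$ be the last earlier time at which $F<F_1-3\Delta$; it exists by (H1).

A step changes $F$ by at most $\gamma\le\Delta/2$, so $F(g_r)<F_1-2\Delta$ and $r<t$. The iterates $g_r,\dots,g_{t-1}$ lie in $\mathcal B$, and $F(g_t)-F(g_r)>\Delta$. This contradicts (13).

All iterates therefore satisfy $F(g_t)\le F_1-\Delta$. By (3), either $F(g_t)\le D(g_t)$ or $D(g_t)\ge\Delta$. As $F\le2$, in both cases $F(g_t)\le2D(g_t)/\Delta$. Hence
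$$\sum_{t=1}^n\gamma_tF(g_{t-1})\le\frac2\Delta\,(Q_n+2PMW_n)\le\frac{18PM^2}{\theta\Delta}.\qquad∎$$

## D. Initialization: proof of Proposition 3

**(a)** With one cell per class, $F_1=\mathbb E|\eta|-|\mathbb E\eta|$. Thus
$$F_1-F(g_0)=\mathbb E[\eta\,\sigma(g_0(x))]-|\mathbb E\eta|.$$

Let $b_*=\mathbb Ey$, $\eta_*=(g_*-b_*)/2$ and $v=\mathbb E[\eta_*K_x]$. By (A4), $\mathbb E|f|\ge\int_0^\mu(1-r/\mu)\,dr=\mu/2$. So $1\ge\|v\|\ge\langle v,f\rangle\ge\theta\mu/2$. Since $|\sigma(a)-a|\le|a|^3/3$,
$$\mathbb E[\eta_*\sigma(v(x))]\ge\|v\|^2-\|v\|^3/3\ge\theta^2\mu^2/6 .$$

Let $\xi=\theta^2\mu^2/60$. By Pinelis's inequality, with probability at least $1-4e^{-n\xi^2/8}$,
$$|b-b_*|\le\xi,\qquad\Big\|\frac1{2n}\sum_i(y_i-b_*)K_{x_i}-v\Big\|\le\xi .$$
On this event $\|g_0-v\|\le3\xi/2$, $|\eta-\eta_*|\le\xi/2$ and $|\mathbb E\eta|\le\xi/2$. Hence
$$F_1-F(g_0)\ge\theta^2\mu^2/6-5\xi/2=4\Delta .$$
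Also $\|g_0\|\le1$.

**(b)** Choose $A$ with $1-\sigma(A\delta)\le F_1/4$, so that $\mathcal E(\sigma\circ Ag_*)\le F_1/4$. Let $\xi=F_1/(12A)$.

The population ridge solution $g_\lambda$ satisfies $\|g_\lambda-g_*\|_{L_2}^2\le\|g-g_*\|_{L_2}^2+\lambda\|g\|^2$ for every $g\in\mathcal H$. By density, we can fix $\lambda$ with $\|g_\lambda-g_*\|_{L_2}\le\xi$. Note that $\|g_\lambda\|\le1/\lambda$. We then fix $T'$ with $e^{-\lambda T'}/\lambda\le\xi$.

For $\gamma'=T'/n\le1/(1+\lambda)$, the recursion is
$$h_t=h_{t-1}-\gamma'\big[(h_{t-1}(x_t)-y_t)K_{x_t}+\lambda h_{t-1}\big].$$
It satisfies $\|h_t\|\le(1-\gamma'\lambda)\|h_{t-1}\|+\gamma'$, so $\|h_t\|\le1/\lambda$. With $\Sigma=\mathbb E[K_x\otimes K_x]$,
$$h_t-g_\lambda=\big(I-\gamma'(\Sigma+\lambda I)\big)(h_{t-1}-g_\lambda)+\gamma'\zeta_t,$$
where the $\zeta_t$ are martingale differences of norm at most $2(1+1/\lambda)$.

The operator in this recursion is deterministic, with norm at most $1-\gamma'\lambda$. Unrolling and applying Pinelis's inequality gives $\|h_n-g_\lambda\|\le2\xi$ with probability at least $1-2e^{-cn}$. On that event $F(Ah_n)\le F_1/4+3A\xi=F_1/2\le F_1-4\Delta$. ∎

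## E. Rates for the classification error

### E.1 Proof of Theorem 2

Let $\varepsilon_T=(\mu^2T)^{-\alpha/(\alpha+2)}$. With the choice (8), $\rho_{\mathcal X}(|f|<\tau)\le\varepsilon_T=1/(T\tau^2)$. We may assume $\varepsilon_T\le\Delta/2$, since otherwise the claimed bounds exceed $1$ for a suitable $C$. Then $\mu^2T\ge1$, and $\tau$ is admissible in (5).

Since $T\le n$ and $\alpha\ge1$,
$$M\le CL/\tau,\qquad M^3\le CL^3T,\qquad 1/w_0\le CM.\tag{14}$$
If (7) holds and the step-sizes add up to $T$, then (1) and the fact that $\mathcal E$ is affine give
$$\mathcal R(\bar u_n)-\mathcal R^*\le CM^2/T\le CL^2\varepsilon_T.\tag{15}$$

*The rule satisfies (H3).* For fixed $g$, we have $\mathbb Ee^{\sigma'(g(x))}\le e^{2m(g)}$ and $\mathbb Ee^{-\sigma'(g(x))}\le e^{-m(g)/2}$. By Chernoff's bound, conditionally on the past, each estimate satisfies
$$m(g)/2\le\hat m\le2m(g)+2w_0$$
with probability at least $1-2e^{-Bw_0}$. There are at most $n$ estimates, so they are all valid with probability at least $1-2ne^{-L}$.

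Every gradient step starts within distance $1/4$ of the iterate at which $\hat m$ was last computed. By (9), at each such step,
$$m_t/4\le\hat m\le4m_t+2w_0.\tag{16}$$
Hence $5\gamma_tm_t^2\le80\gamma w_0^2\le\theta^2w_0^2$. Also $\gamma_t\le\gamma$, because $\hat m\ge w_0$.

We apply Theorem 1 to the recursion in which any step violating (H3) is replaced by a zero step. It coincides with the algorithm when all estimates are valid. Thus (6), (7) and (16) hold with probability at least $1-(3n+2)e^{-L}=1-q$.

*The data do not run out.* By (A4), $m(g)\le w(g)/r+r/\mu$ for all $r>0$. Optimizing in $r$ gives
$$m(g)^2\le4w(g)/\mu.\tag{17}$$
By (16) and (17), each unshortened gradient step satisfies
$$1=\frac{\gamma_t\hat m^2}{\gamma w_0^2}\le\frac{\gamma_t}\gamma\Big(8+\frac{128\,w_t}{\mu w_0^2}\Big).$$
Summing and using (6), the number of gradient steps is at most
$$1+\frac1\gamma\Big(8T+\frac{512M}{\theta\mu w_0^2}\Big).$$
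By the last bound in (6), operation 1 is started at most $1+4M^2$ times.

By (14), the number of observations used is therefore at most $CL(T+M^3)\le C_1L^4T$, for a polynomial constant $C_1$. For $T=n/(2C_1L^4)$ this is less than $n$. So the step-sizes add up to $T$, and (15) proves the first claim.

*Constant step-sizes.* If $\alpha=\infty$, then $m\le w/\mu$. So (H3) holds for $\gamma=\min\{\theta^2\mu^2/5,\Delta/(4L)\}$. With $T=\gamma n$, inequality (15) gives $CL^3/n$.

In general, use (A4) with $\alpha=1$. We may assume $L\le n$. By (17), (H3) holds if $\gamma\le\theta^2\mu w_0/20$, and $w_0\ge cT^{-1/3}/L$ by (14). Take $T=c(n/L)^{3/4}$ and $\gamma=T/n$, with $c$ small enough. Then (H3) holds and $\gamma\le\Delta/(4L)$, and (15) gives $CL^3n^{-1/4}$. ∎

### E.2 Proof of Theorem 4

As above, (H3) holds because $m\le w/\mu$. On the event of Theorem 1, $\bar u_n$ is $M$-Lipschitz, and
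$$\mathcal E(\bar u_n)\le\frac{18PM^2}{\theta\Delta T}<\frac{\theta\kappa}2\,(2M)^{-d}.$$

Suppose that $f(x)\bar u_n(x)\le0$ at a point $x$ of the support. By continuity, $|f(x)|\ge\mu>1/(2M)$. So $f$ has constant sign on the ball of radius $1/(2M)$ around $x$, and $1-y_*\bar u_n\ge1/2$ almost everywhere on that ball. By (A6), $\mathcal E(\bar u_n)\ge\theta\kappa(2M)^{-d}/2$, which is a contradiction. Thus $\operatorname{sign}\bar u_n=y_*$ almost surely. ∎

## F. Proofs for the concrete examples

### F.1 Proof of Proposition 1

We use two facts about a log-concave probability density $\pi$ on $\mathbb R^d$.

- If its support has diameter $D_0$, then $\min_c\int|u-c|\,\pi\le\frac{D_0}2\int|\nabla u|\,\pi$. This is the functional form of the isoperimetric inequality in Lovász and Simonovits (1993).
- Its value at its barycenter is at least $e^{-d}\sup\pi$ (Fradelizi, 1997).

Let $p$ be the conditional density on $S$, let $x_0$ be its barycenter, and let $a=\int|f|\,p$. By concavity, $|f|(x_0)\ge a$. The function $|f|\,p$ is log-concave. So for some $c$, the function $U=|u-c|$ satisfies
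$$\int|f|\,U\,p\le\frac{D_0}2\int|f|\,|\nabla u|\,p.\tag{18}$$

For $\epsilon\in(0,1)$ and $x\in S$, let $x_\epsilon=(1-\epsilon)x+\epsilon x_0$. Then $p(x_\epsilon)\ge e^{-d\epsilon}p(x)$ and $|f|(x_\epsilon)\ge(1-\epsilon)|f|(x)+\epsilon a$. A change of variables gives
$$\int|f|\,U\,p\ge(1-\epsilon)^de^{-d\epsilon}\int\big((1-\epsilon)|f|(x)+\epsilon a\big)\,U(x_\epsilon)\,p(x)\,dx .$$
The two sides agree at $\epsilon=0$. Moreover, $(U(x_\epsilon)-U(x))/\epsilon$ is bounded and has lower limit at least $-D_0|\nabla u|(x)$. Dividing the difference by $\epsilon$ and applying Fatou's lemma gives
$$a\int U\,p\le(2d+1)\int|f|\,U\,p+D_0\int|f|\,|\nabla u|\,p .$$
Together with (18), this proves the claim. ∎

### F.2 Proof of Proposition 2

We have $\rho_{\mathcal X}(|f|<r)\le2C_0(C_0r)^\alpha$, which gives (A4).

For (A5), we treat the upper cell; the lower one is symmetric. Parametrize it by $s=\varphi(z)+v(1-\varphi(z))$ with $v\in(0,1)$, and set $U(z,v)=u(z,s)$. Up to factors polynomial in $C_0$, the measure is $v^{\alpha-1}\,dv\,d\nu$, the weight $|f|$ is at least $v$, and the slopes of $U$ in $z$ and in $v$ are at most $|\nabla u|$.

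Let $\bar U(z)=2\int_{1/2}^1U(z,v)\,dv$. Then $|U(z,v)-\bar U(z)|\le\int_{\min(v,1/2)}^1|\partial_vU|$. By Fubini's theorem,
$$\int_0^1|U-\bar U|\,v^{\alpha-1}dv\le2^\alpha\int_0^1|\partial_vU|\,v^\alpha\,dv .$$
The slope of $\bar U$ is at most the average of the slopes of $U(\cdot,v)$, by the reverse Fatou lemma. The inequality on $\mathcal Z$ therefore gives
$$\min_c\int|\bar U-c|\,d\nu\le2^{\alpha+1}C_0\iint|\nabla_zU|\,v^\alpha\,dv\,d\nu .$$
Integrating the first bound over $z$ and adding the second proves (A5). ∎

## G. Lower bound: proof of Theorem 3

In this section, constants depend only on $\alpha$.

Let $(e_j)$ be the canonical basis of $\ell_2$, and let $\mathcal Z=\{re_j:\ 0\le r\le1,\ j\ge1\}$. This is a star with countably many legs. On $\mathcal X=\mathcal Z\times[-1,1]$, the kernel $K(x,x')=\langle x,x'\rangle/2$ satisfies (A2).

Fix $J\ge16$, let $\epsilon=J^{-1/2}$, and let $\nu$ be uniform on the first $J$ legs. Integrating along each leg gives $\int|u-u(0)|\,d\nu\le\int|\nabla u|\,d\nu$. For $\omega\in\{-1,1\}^J$, set
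$$\varphi_\omega(z)=\epsilon\sum_{j\le J}\omega_j\langle z,e_j\rangle,\qquad f_\omega(z,s)=\frac{s-\varphi_\omega(z)}2,\qquad g_*=\delta\operatorname{sign}f_\omega .$$
Then $\|f_\omega\|=1$, $|\varphi_\omega|\le\epsilon$, and $\varphi_\omega$ is $1$-Lipschitz.

Let the density with respect to $\nu\otimes ds$ be proportional to $|s-\varphi_\omega(z)|^{\alpha-1}$ for $|s|\le2\epsilon$, and to $|s|^{\alpha-1}$ elsewhere. Reflecting $s$ on one leg shows that the normalizing constant does not depend on $\omega$. The density is within a constant factor of $|s-\varphi_\omega(z)|^{\alpha-1}$. By Proposition 2, (A4) and (A5) hold with $\mu$ and $P$ independent of $J$ and $\omega$. The region $|s|>2\epsilon$ contributes zero to $\mathbb Ey$, so $|\mathbb Ey|\le C\delta\epsilon^\alpha$.

Changing $\omega_j$ modifies the joint law only on the part of leg $j$ where $|s|\le2\epsilon$. This set has mass at most $C\epsilon^\alpha/J=C\epsilon^{\alpha+2}$. Take $J=\lceil C'n^{2/(\alpha+2)}\rceil$ with $C'$ large. Then $|\mathbb Ey|\le\delta/4$, and changing one coordinate of $\omega$ changes the law of the sample by at most $1/2$ in total variation.

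Now draw $\omega$ uniformly. On the set
$$E_j=\{(re_j,s):\ r\ge1/2,\ |s|\le\epsilon/4\},$$
the Bayes label is $-\omega_j$, and the density is at least $c\,\epsilon^{\alpha-1}$ for every $\omega$. By the total variation bound, any rule misclassifies a given point of $E_j$ with probability at least $1/4$. The sets $E_1,\dots,E_J$ have total $\nu\otimes ds$-measure $\epsilon/4$. The expected excess error, averaged over $\omega$, is therefore at least
$$c\,\delta\,\epsilon^\alpha/16\ge c_\alpha\,\delta\,n^{-\alpha/(\alpha+2)}.\qquad∎$$
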